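\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ys}{\mathbf{y}^\star}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\ts}{\theta_\star}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

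\title{\bf The Minimax Regret of\\ Distributed Online Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online linear regression on a directed network with adversarial data. Each node sees only its own samples, chooses its predictor anywhere in $\R^m$, and is charged on the samples of all nodes. Yuan, Proutiere and Shi obtained $\mathcal{O}(T^{3/4})$ regret for this problem. A recent algorithm obtains $\mathcal{O}(\log^2T)$ by clipping predictions and exchanging matrices. We determine the minimax regret, including its leading constant, at every node of every strongly connected network. At node $i$ it is $\frac12S_im\ts^2\log T+\mathcal{O}(1)$, where $\ts$ bounds the residuals of the best predictor and $S_i$ is one plus the sum of the distances to $i$. One deterministic algorithm, which forwards samples, attains this value at all nodes. If nodes may broadcast only one vector of $\R^m$ per round, $\mathcal{O}(\log T)$ regret is still achieved deterministically. The optimal constant is then achieved in expectation at any prescribed node, and at all nodes of a tree simultaneously. For noiseless data we compute the minimax regret exactly.
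\end{abstract}

\section{Introduction}

In online linear regression, a learner repeatedly commits to a vector $\x\in\R^m$, is shown a sample $(\h,z)\in\R^m\times\R$, and pays $\frac12(\h^\tp\x-z)^2$. Its total loss is compared with that of the least-squares fit to all the samples.

Yuan, Proutiere and Shi \cite{yps} posed this problem on a strongly connected directed graph $\mathrm{G}=(\mathrm{V},\mathrm{E})$, $\mathrm{V}=\{1,\dots,n\}$. In round $t$, node $i$ chooses $\x_i(t)\in\R^m$ and then observes $(\h_i(t),z_i(t))$. It ends the round by broadcasting a message to its out-neighbors; in \cite{yps} this is one vector of $\R^m$. With $\theta_{j,t}(\y)=\frac12(\h_j(t)^\tp\y-z_j(t))^2$, the regret of node $i$ is
\[
\reg(i,T)=\sum_{t=1}^T\sum_{j=1}^n\big(\theta_{j,t}(\x_i(t))-\theta_{j,t}(\ys)\big),\qquad
\ys\in\arg\min_{\y\in\R^m}\sum_{t=1}^T\sum_{j=1}^n\theta_{j,t}(\y).
\]
The data are arbitrary and, unless stated otherwise, fixed before the first round.

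The main theorem of \cite{yps} bounds this regret by $\mathcal{O}(T^{3/4})$ when the covariates and the residuals of $\ys$ are bounded. The leading factor is $n^4\sigma_2^2/(1-\sigma_2)^2$, where $\sigma_2$ is the second singular value of the averaging matrix. That paper closes by asking whether its rates are optimal, and how a lower bound would depend on the network. Our answer involves the quantities
\[
\tau_{ji}=\max\{1,\dist(j,i)\},\qquad S_i=\sum_{j=1}^n\tau_{ji},\qquad D=\max_{i,j}\tau_{ji},
\]
where $\dist(j,i)$ is the length of a shortest path from $j$ to $i$. A sample seen by node $j$ in round $s$ cannot affect $\x_i(t)$ unless $t\ge s+\tau_{ji}$. Thus $S_i$ counts the samples, up to the current round, that node $i$ cannot yet use.

\subsection{Contributions}

Let $\ts$ bound the residuals of $\ys$.
\begin{itemize}
\item We prove that the minimax regret of node $i$ is
\begin{equation}\label{eq:main}
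\tfrac12S_i\,m\,\ts^2\log T+\mathcal{O}(1),
\end{equation}
with explicit remainders. The upper bound is attained at all nodes by one deterministic algorithm that forwards samples (Theorem~\ref{th:upper}). The lower bound allows randomization and arbitrary messages (Theorem~\ref{th:lower}).
\item With one vector per round, as in \cite{yps}, a deterministic algorithm has regret $\mathcal{O}(nDm\ts^2\log T)$ plus a term independent of $T$ (Theorem~\ref{th:det}). A randomized algorithm attains the constant in \eqref{eq:main} at any prescribed node of any network. It does so at all nodes at once on trees and complete graphs, and within a factor of $3$ on every undirected graph (Theorem~\ref{th:vec}).
\item For noiseless data we find the exact minimax regret, which does not grow with $T$ (Theorem~\ref{th:exact}). The corresponding bound in \cite{yps} is $\mathcal{O}(\sqrt T)$.
\end{itemize}

\subsection{Related Work}

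The closest work is by Qiu, Zhang and Wan \cite{qzw}, who obtain regret $\mathcal{O}(nm(1-\sigma_2)^{-1/2}\log^2T)$ for regression on undirected graphs, with $T\ge n$. Their nodes gossip covariance matrices and clip predictions to a known label range $[-Y,Y]$, so the predictors are not linear. Their lower bound concerns portfolio losses on a cycle. Our upper bounds cover their setting, since clipping can only reduce the loss and we may take $\ts=Y+\|\ys\|\max_{j,t}\|\h_j(t)\|$. On undirected graphs $D=\mathcal{O}((1-\sigma_2)^{-1/2}\log n)$, by the Chebyshev argument of \cite{cfm}. Hence Theorem~\ref{th:det} already replaces one factor $\log T$ by at most $\log n$, with vector messages and no clipping. In exchange, our one-vector algorithms use precomputed spanning trees, while \cite{yps,qzw} use only gossip. Nearly optimal rates for decentralized convex and strongly convex losses are given in \cite{wan}, and logarithmic regret for regression with delayed labels in \cite{qez}. These works do not determine leading constants.

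For a single learner with bounded labels, which sees the covariate before predicting, the optimal constant is known \cite{vovk,aw,gaillard}. Our local update is a variant of recursive least squares and of the Online Newton Step \cite{hak}. It holds back part of the curvature of the loss, a device also used in \cite{hzc}. The use of the van Trees inequality for regret lower bounds comes from \cite{gaillard}. Repeating samples to exploit a delay, and interleaving learners to tolerate one, are due to Weinberger and Ordentlich \cite{wo}. They treat a single common delay, whereas here one predictor must serve $n$ streams with different delays.

Several other ingredients are borrowed. Averaging steps taken from stale iterates appears in offline asynchronous optimization \cite{mim}. Our rule for merging states is covariance intersection \cite{ju}, which was used for distributed least squares under a stochastic model in \cite{xzg}. Summing mini-batches along a tree follows \cite{dekel}, linearizing the square root of a loss is as in \cite{ox}, and rooting a shortest-path tree at a median is from \cite{wong}.

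\subsection{Notation and Terminology}

We write $\|\x\|$ for the Euclidean norm, $\|\x\|_A^2=\x^\tp A\x$, $\preceq$ for the semidefinite order, and $\mathbf e_1,\dots,\mathbf e_m$ for the standard basis. Logarithms are natural. The graph is \emph{undirected} if every edge is present in both directions. A \emph{state} is a pair $(A,\x)$ with $A$ an $m\times m$ positive definite matrix and $\x\in\R^m$. Rounds outside $\{1,\dots,T\}$ carry the sample $(\mathbf 0,0)$. All algorithms start at the origin; any other common starting point is handled by translation.

\section{Unrestricted Messages}

We first put no limit on the size of messages. Throughout the paper we work under the assumption of \cite{yps}, without its requirement that the covariates of some round span $\R^m$.

\begin{assumption}\label{as}
For all $j\in\mathrm V$ and $t\le T$: (i) $\|\h_j(t)\|^2\le\alpha$, with $\alpha>0$; (ii) $|\h_j(t)^\tp\ys-z_j(t)|\le\ts$.
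\end{assumption}

The proofs of our upper bounds never use the optimality of $\ys$, so they apply to any comparator satisfying (ii). The deterministic bounds hold for each data sequence, and hence also against adaptive adversaries.

\subsection{Algorithm and Regret Guarantees}

The algorithm uses two operations on states. The first absorbs a sample: $\Step((A,\x),\h,z)=(A^+,\x^+)$, where
\begin{equation}\label{eq:step}
A^+=A+\Big(1-\sqrt{\h^\tp A^{-1}\h}\Big)\h\h^\tp,\qquad
\x^+=\x-(A^+)^{-1}\h\,(\h^\tp\x-z).
\end{equation}
The curvature withheld from $A^+$ pays for the unbounded gradients, and is small enough to leave the leading constant unchanged. The second operation merges $n$ states:
\[
\Avg\big((A_j,\x_j)_{j\in\mathrm V}\big)=\Big(\frac1n\sum_jA_j,\ \Big(\sum_jA_j\Big)^{-1}\sum_jA_j\x_j\Big).
\]
Node $i$ applies each arriving sample to the state it held \emph{when that sample was generated}, and averages the $n$ results. At any time $S_i$ copies of past states are waiting for a sample. We will see that each of them costs no more than one centralized learner.

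\begin{algorithm}[ht]
\caption{State averaging, at node $i$ -- DOLR-SA}
\begin{algorithmic}[1]
\REQUIRE $\lambda\ge4\alpha$; set $\st_j(s)=(\lambda I,\mathbf 0)$ for all $j\in\mathrm V$ and $s\le0$
\FOR{$t=1,2,\dots$}
\STATE Set $(A_i(t),\x_i(t))=\Avg\big((\st_j(t-\tau_{ji}))_{j\in\mathrm V}\big)$ and predict with $\x_i(t)$
\STATE Broadcast $(\h_i(t),z_i(t))$ and the samples first received in round $t-1$
\STATE For each $j$ with $s:=t+1-\tau_{ji}\ge1$, set
\[
\st_j(s)=\Step\big((A_i(s),\x_i(s)),\h_j(s),z_j(s)\big)
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as}, DOLR-SA satisfies, for all $i\in\mathrm V$ and $T\ge1$,
\[
\reg(i,T)\le\frac{S_i}{2}\Big(\lambda\|\ys\|^2+\ts^2\big(\Lambda_i+7\min\{m,\Lambda_i\}\big)\Big),
\]
where $\Lambda_i=m\log\big(1+\frac{\alpha nT}{\lambda mS_i}\big)$.
\end{theorem}

With $\lambda=4\alpha$, the algorithm needs no knowledge of $T$, $\ts$ or $\|\ys\|$. Each message contains at most $n$ samples.

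\subsection{A Matching Lower Bound}

Fix $R>0$. Let $\mathcal R_i(T)$ be the infimum over algorithms of the largest expected regret of node $i$, on data satisfying Assumption~\ref{as} with $\|\ys\|\le R$. The algorithms may be randomized, may send arbitrary messages, and may know $\mathrm G,T,\alpha,\ts$ and $R$.

\begin{theorem}\label{th:lower}
Let $\ts>0$ and $\nu=\min\{1,\alpha R^2/(m\ts^2)\}$. For all $i\in\mathrm V$ and $T\ge1$,
\begin{align*}
\mathcal R_i(T)&\ge\frac{S_im\ts^2}{2}\Big(\log\Big(1+\frac{\nu T}{mD}\Big)-10\Big),\\
\mathcal R_i(T)&\le\frac{S_im\ts^2}{2}\Big(\log\Big(1+\frac{\nu nT}{mS_i}\Big)+11\Big)+2S_i\alpha R^2 .
\end{align*}
In particular, $\mathcal R_i(T)=\frac12S_im\ts^2\log T+\mathcal O(1)$ as $T\to\infty$.
\end{theorem}

The spanning condition of \cite{yps} can hold only if $n\ge m$. In that case our hard instances satisfy it as well.

\section{One Vector per Round}

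We now return to the communication budget of \cite{yps}. Every message below is a sum of locally computed vectors, so no information is hidden in the digits of a real number.

If each node holds a vector, all nodes can learn the total in $2D$ rounds. Indeed, fix a root and a shortest-path tree directed toward it. In step $D-d+1$, each node at depth $d\ge1$ sends its own vector plus those received from its children. The root then floods the total in $D$ further steps. We set $B=4D$, so that two totals take $B$ rounds.

\subsection{A Deterministic Algorithm}

Divide time into blocks of $B$ rounds, and let $F_k$ be the sum of all losses in block $k$. The next algorithm replaces a whole block by one synthetic sample, which can be built from two totals.

\begin{algorithm}[ht]
\caption{Block compression -- DOLR-BC}
\begin{algorithmic}[1]
\REQUIRE $\lambda\ge4\alpha$; set $(A_1,\ba_1)=(A_2,\ba_2)=(nB\lambda I,\mathbf 0)$
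\FOR{$k=1,2,\dots$}
\STATE In block $k$, all nodes predict with $\ba_k$
\STATE In block $k+1$, they compute the totals $F_k(\ba_k)$ and $\nabla F_k(\ba_k)$, and set
\[
\hat\h_k=\nabla F_k(\ba_k)/\sqrt{2F_k(\ba_k)},\qquad \hat z_k=\hat\h_k^\tp\ba_k-\sqrt{2F_k(\ba_k)},
\]
with $(\hat\h_k,\hat z_k)=(\mathbf 0,0)$ if $F_k(\ba_k)=0$
\STATE They set $(A_{k+2},\ba_{k+2})=\Step((A_k,\ba_k),\hat\h_k,\hat z_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:det}
Let $K=\lceil T/(8D)\rceil$. Under Assumption~\ref{as}, DOLR-BC satisfies, for all $i\in\mathrm V$ and $T\ge1$,
\[
\reg(i,T)\le4nD\Big(\lambda\|\ys\|^2+8m\ts^2\log\Big(1+\frac{\alpha K}{\lambda m}\Big)\Big).
\]
\end{theorem}

The choice $\lambda=4\alpha$ gives logarithmic regret. The choice $\lambda=4\alpha\sqrt K$ gives $8nD(2\alpha\|\ys\|^2+\ts^2)\sqrt K$, which, like the $T^{3/4}$ bound of \cite{yps}, does not involve $m$.

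\subsection{Attaining the Optimal Constant}

Waiting for totals costs a factor of order $nD$ in place of $S_i$. To avoid this, a node must use each gradient as soon as it can arrive.

A \emph{relay} is a protocol in which node $j$ is given a vector $\bv_j(t)$ in each round $t$ and broadcasts one vector per round. We put $\bv_j(t)=\mathbf 0$ before the protocol starts. The relay \emph{serves} node $i$ with delays $\hat\tau_{ji}\in\{1,\dots,B\}$ if $i$ knows $\sum_j\bv_j(t-\hat\tau_{ji})$ at the start of every round $t$. We then write $\hat S_i=\sum_j\hat\tau_{ji}$.

Our last algorithm maintains a common point $\ba_k$ and a common matrix $A_k$, updated once per epoch. Within an epoch, each served node corrects $\ba_k$ by averaging, as in DOLR-SA. Random signs compress the Gram matrix of an epoch into one vector. A random shift of the epochs prevents the adversary from concentrating the data in the rounds where the relay is paused. For an integer $1/\epsilon\ge10$, set
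\[
L=B/\epsilon^2,\qquad\lambda=nL\alpha/\epsilon^3,\qquad\beta=(1+\epsilon)^2 .
\]

\begin{algorithm}[ht]
\caption{Relayed gradients -- DOLR-RG}
\begin{algorithmic}[1]
\REQUIRE A relay; a shared $\omega$, uniform on $\{0,\dots,L-1\}$; independent private uniform signs $\xi_j(t)$. Set $A_0=\lambda I$ and $\ba_0=\g_0=\bu_0=\mathbf 0$
\FOR{each epoch $k=1,2,\dots$, made of the rounds $(k-1)L-\omega<t\le kL-\omega$}
\STATE \emph{Summing phase (first $B$ rounds).} All nodes predict with $\ba_{k-1}$, compute the totals $\g_{k-1}$ and $\bu_{k-1}$, and set
\[
\ba_k=\ba_{k-1}-A_{k-1}^{-1}\g_{k-1},\qquad A_k=A_{k-1}+\beta^{-1}\bu_{k-1}\bu_{k-1}^\tp
\]
\STATE \emph{Relay phase (remaining rounds).} Restart the relay with inputs $\bv_j(t)=\nabla\theta_{j,t}(\ba_k)$. Node $i$ predicts with $\ba_k+\bd_i(t)$. If $i$ is not served, $\bd_i(t)=\mathbf 0$. Otherwise, with terms dated before this phase read as zero,
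\[
\bd_i(t)=\frac1n\sum_j\Big(\bd_i(t-\hat\tau_{ji})-\beta\hat S_iA_k^{-1}\bv_j(t-\hat\tau_{ji})\Big)
\]
\STATE Each node forms its part of $\g_k=\sum_{j,t}\nabla\theta_{j,t}(\ba_k)$ and $\bu_k=\sum_{j,t}\xi_j(t)\h_j(t)$, where $t$ ranges over the whole epoch
\ENDFOR
\end{algorithmic}
\end{algorithm}

The rounds $t\le0$ of the first epoch need not be played, since all their messages are zero. For a node that is not served, put $\hat S_i=nL$.

\begin{theorem}\label{th:vec}
Under Assumption~\ref{as}, DOLR-RG satisfies, for all $i\in\mathrm V$ and $T\ge1$,
\[
\E[\reg(i,T)]\le\frac{(1+8\epsilon)\hat S_i+36\epsilon nD}{2}\,m\ts^2\log\Big(1+\frac{T}{mD}\Big)+\frac{2nD\alpha\|\ys\|^2}{\epsilon^5}.
\]
Each of the following is achieved by some relay:
\begin{itemize}
\item[(i)] on any graph, a prescribed node $i$ is served with $\hat S_i=S_i$;
\item[(ii)] on an undirected graph, every node is served with $\hat S_i\le3S_i$;
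\item[(iii)] on an undirected tree or a complete graph, every node is served with $\hat S_i=S_i$.
\end{itemize}
\end{theorem}

With $1/\epsilon=\max\{10,\lceil(\log T)^{1/6}\rceil\}$, a served node has expected regret at most $\frac12\hat S_im\ts^2\log T+\mathcal O((\log T)^{5/6})$. By (i) and Theorem~\ref{th:lower}, the minimax regret of each node under the budget of \cite{yps} is therefore $(\frac12+o(1))S_im\ts^2\log T$.

\subsection{Dependence on the Network}

The following examples show how the optimal constant varies with the topology.
\begin{itemize}
\item \emph{Complete graph.} Here $S_i=n$, the smallest possible value.
\item \emph{Star.} The center has $S_i=n$ and the leaves have $S_i=2n-2$. Thus $n-1$ links come within a factor of $2$ of the complete graph, although the spectral gap is of order $1/n$.
\item \emph{Bounded-degree expander.} Here $S_i=\Theta(n\log n)$, so the regret is of order $n\log n\log T$, against $n^4T^{3/4}$ in \cite{yps}.
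\item \emph{Path.} The $i$-th node has $S_i=1+\binom i2+\binom{n-i+1}2$, so the regret is of order $n^2\log T$, against $n^8T^{3/4}$ in \cite{yps}.
\end{itemize}

\section{Exact Linear Regression}

Suppose finally that $\ys$ fits every sample, so that $\ts=0$. Theorem~\ref{th:det} then gives regret at most $16nD\alpha\|\ys\|^2$ with one vector per round. With unrestricted messages, the single-learner bound of \cite{clw} extends to networks in exact form.

\begin{theorem}\label{th:exact}
Let $\ts=0$. Run DOLR-SA with $\lambda=\alpha$ and with $A^+=A$ in \eqref{eq:step}. Then $\reg(i,T)\le\frac12S_i\alpha\|\ys\|^2$ for all $i$ and $T$. Moreover, $\mathcal R_i(T)=\frac12S_i\alpha R^2$ for all $T\ge D$.
\end{theorem}

\section{Conclusions}

To leading order, the network multiplies the minimax regret of a node by the sum of its delays, and one vector per round suffices to attain this value. We have not shown that one vector per round attains it at all nodes \emph{simultaneously} on a general graph, or that it does so deterministically. The optimal constants under bandit feedback and on time-varying graphs are also left open.

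\appendix

\section{Proof of Theorem \ref{th:upper}}

\subsection{Key Lemmas}

The first lemma is the source of the factor $S_i$.

\begin{lemma}\label{le:tel}
Let $\tau_1,\dots,\tau_n$ be positive integers with sum $S$, and let $\phi_j(s)$ be real numbers equal to $\phi_0$ for $s\le0$. The set $\mathcal J=\{(j,s):T-\tau_j<s\le T\}$ has $S$ elements, and
\[
\sum_{t=1}^T\sum_{j=1}^n\big(\phi_j(t-\tau_j)-\phi_j(t)\big)=S\phi_0-\sum_{(j,s)\in\mathcal J}\phi_j(s).
\]
\end{lemma}
\pf Split $\sum_{s=1-\tau_j}^T\phi_j(s)$ once after $s=0$ and once after $s=T-\tau_j$. Equate the two expressions and sum over $j$. \eop

Let $\psi(a)=\log a-14\sqrt{\alpha/a}$, an increasing concave function on $(0,\infty)$. Then $\Psi(A)=\tr\psi(A)$ is concave on positive definite matrices, with gradient $\psi'(A)$. Define the potential of a state by
\[
\Phi(A,\x)=\|\x-\ys\|_A^2-\ts^2\Psi(A).
\]

\begin{lemma}\label{le:pot}
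(i) Any states satisfy $n\Phi(\Avg(\st_1,\dots,\st_n))\le\sum_j\Phi(\st_j)$.

(ii) If $A\succeq4\alpha I$, $\|\h\|^2\le\alpha$ and $|\h^\tp\ys-z|\le\ts$, then the update \eqref{eq:step} satisfies $A\preceq A^+\preceq A+\h\h^\tp$ and
\[
(\h^\tp\x-z)^2-(\h^\tp\ys-z)^2\le\Phi(A,\x)-\Phi(A^+,\x^+).
\]
\end{lemma}
\pf (i) Let $\st_j=(A_j,\x_j)$ have average $(A,\x)$. Since $\sum_jA_j(\x_j-\x)=\mathbf 0$,
\[
\sum_j\|\x_j-\ys\|_{A_j}^2=n\|\x-\ys\|_A^2+\sum_j\|\x_j-\x\|_{A_j}^2 .
\]
Also $n\Psi(A)\ge\sum_j\Psi(A_j)$ by concavity. The claim follows.

(ii) The case $\h=\mathbf 0$ is trivial. Otherwise let $s=\sqrt{\h^\tp A^{-1}\h}\in(0,\frac12]$, which gives the bounds on $A^+$. Put
\[
d=\h^\tp(\x-\ys),\qquad r=\h^\tp\ys-z,\qquad p=\h^\tp(A^+)^{-1}\h=\frac{s^2}{1+(1-s)s^2}.
\]
Expanding the update gives
\[
\|\x^+-\ys\|_{A^+}^2-\|\x-\ys\|_A^2=(1-s)d^2-2d(d+r)+p(d+r)^2 .
\]
Adding $(d+r)^2-r^2$ to the right-hand side yields $p(d+r)^2-sd^2$. Since $p<s$, we can maximize over $d$:
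\[
p(d+r)^2-sd^2\le\frac{r^2}{1/p-1/s}=\frac{r^2s^2}{(1-s)(1+s^2)}\le\frac{\ts^2\,p}{1-s}.
\]
It remains to show that $\Psi(A^+)-\Psi(A)\ge p/(1-s)$. Jensen's inequality in an eigenbasis of $A^+$ gives $\h^\tp(A^+)^{-3/2}\h\ge p^{3/2}/\|\h\|$. Hence, by concavity,
\[
\Psi(A^+)-\Psi(A)\ge(1-s)\,\h^\tp\psi'(A^+)\h\ge(1-s)\,p\,(1+7\sqrt p).
\]
As $p\ge\frac45s^2$, we have $1+7\sqrt p\ge1+6s\ge(1-s)^{-2}$. The last step holds because $(1-s)^{-2}$ is convex and equals $1+6s$ at $s=0$ and $s=\frac12$. \eop

\subsection{Proof of the theorem}

Fix $i$, and write $\tau_j=\tau_{ji}$ and $S=S_i$. Let $A_{j,s}$ be the matrix of $\st_j(s)$. By induction all matrices are at least $\lambda I$, so Lemma~\ref{le:pot} applies. With $\phi_j(s)=\Phi(\st_j(s))$, it gives
\begin{align*}
2\sum_j\big(\theta_{j,t}(\x_i(t))-\theta_{j,t}(\ys)\big)
&\le n\Phi(A_i(t),\x_i(t))-\sum_j\phi_j(t)\\
&\le\sum_j\big(\phi_j(t-\tau_j)-\phi_j(t)\big).
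\end{align*}
Sum over $t$ using Lemma~\ref{le:tel}, and drop the squared norms of the final states:
\begin{equation}\label{eq:fin}
2\reg(i,T)\le S\lambda\|\ys\|^2+\ts^2\sum_{(j,s)\in\mathcal J}\big(\Psi(A_{j,s})-m\psi(\lambda)\big).
\end{equation}
Next, $\sum_j\tr A_{j,t}\le n\tr A_i(t)+n\alpha=\sum_j\tr A_{j,t-\tau_j}+n\alpha$. Lemma~\ref{le:tel}, applied to the traces, shows that the $mS$ eigenvalues of the matrices indexed by $\mathcal J$ have mean at most $\bar a=\lambda+\alpha nT/(mS)$. By Jensen's inequality, the sum in \eqref{eq:fin} is at most
\begin{align*}
mS\big(\psi(\bar a)-\psi(\lambda)\big)&=S\Big(\Lambda_i+14m\sqrt{\alpha/\lambda}\,\big(1-e^{-\Lambda_i/(2m)}\big)\Big)\\
&\le S\big(\Lambda_i+7\min\{m,\Lambda_i\}\big).
\end{align*}
This proves the theorem. \eop

\section{Proof of Theorem \ref{th:lower}}\label{ap:lower}

\subsection{Key Lemma}

We use the van Trees inequality \cite{gl} in the following form. Let $w$ have a $C^1$ density $f$ on a compact interval, vanishing at the endpoints, with $J=\int(f')^2/f<\infty$. Consider an observation with finitely many values, whose probabilities are positive $C^1$ functions of $w$ and whose Fisher information is at most $J'$. Then every estimator satisfies $\E(\hat w-w)^2\ge1/(J+J')$.

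\begin{lemma}\label{le:vt}
Let $0<\zeta\le\frac14$, $N\ge1$ and $b_l=\sqrt{l/N}$. Draw $w$ from the density $\zeta^{-1}\cos^2(\pi w/(2\zeta))$ on $[-\zeta,\zeta]$. Given $w$, draw independent $z_l\in\{\pm(1-\zeta b_l)\}$ with mean $b_lw$, for $l=1,\dots,N$. Then $|z_l-b_lw|\le1$, and any estimators $\hat w_l=\hat w_l(z_1,\dots,z_{l-1})$ satisfy $b_l^2\,\E(\hat w_l-w)^2\ge\gamma_l$, for constants $\gamma_l$ with
\[
\sum_{l=1}^N\gamma_l\ge\log\Big(1+\frac{(N+1)\zeta^2}{2\pi^2}\Big)-2 .
\]
\end{lemma}
\pf The bound on $|z_l-b_lw|$ follows from $|w|\le\zeta$. The prior has information $J_0=\pi^2/\zeta^2$. The Fisher information of $z_l$ is
\[
\frac{b_l^2}{(1-\zeta b_l)^2-b_l^2w^2}\le\frac{b_l^2}{1-2\zeta b_l}\le\frac{b_l^2}{1-b_l/2}.
\]
Let $J_l=J_0+\sum_{k\le l}b_k^2=J_0+l(l+1)/(2N)$. As $b_l$ is increasing, the van Trees inequality allows $\gamma_l=(1-b_l/2)\,b_l^2/J_{l-1}$. Since $NJ_0\ge l/2$,
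\[
\log\frac{J_l}{J_{l-1}}\le\frac{b_l^2}{J_{l-1}}=\frac{l}{NJ_0+l(l-1)/2}\le\frac2l .
\]
Thus $\sum_l\gamma_l\ge\log(J_N/J_0)-\sum_lb_l/l$, and $\sum_lb_l/l=N^{-1/2}\sum_ll^{-1/2}\le2$. \eop

\subsection{Proof of the theorem}

The upper bound is Theorem~\ref{th:upper} with $\lambda=4\alpha/\nu$, for which $\lambda R^2\le4\alpha R^2+4m\ts^2$.

For the lower bound, rescale covariates and labels so that $\alpha=\ts=1$; this leaves $\nu$ unchanged. Let $N=\lfloor(T-1)/(2mD)\rfloor$ and $\zeta=\sqrt\nu/4$. If $N=0$, the claimed bound is negative, while noiseless data show that $\mathcal R_i(T)\ge0$. Assume $N\ge1$.

\emph{Placement of the samples.} Divide the first $2mND$ rounds into blocks of $D$ rounds, and attach one sample to each block. Node $j$ receives this sample in each of the last $\tau_{ji}$ rounds of the block. The sample thus occurs exactly $S_i$ times, and no occurrence can affect a prediction of node $i$ within the block. All samples not specified are $(\mathbf 0,0)$.

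\emph{Choice of the samples.} Independently for each $c\in\{1,\dots,m\}$, draw $(w_c,z_{c,1},\dots,z_{c,N})$ as in Lemma~\ref{le:vt}, and put
\[
\rho_c=\frac1N\sum_{l=1}^Nb_l(z_{c,l}-b_lw_c).
\]
Given $w_c$, the summands are independent, centered and bounded by $1$. So $|\rho_c|\le1$ and $\E\rho_c^2\le1/N$. The first $mN$ blocks carry the samples $(b_l\mathbf e_c,z_{c,l})$, in lexicographic order of $(c,l)$. Then, for each $c$, $N$ blocks carry $(\mathbf e_c,w_c-\rho_c)$. In round $T$, each node $c\le\min\{n,m\}$ receives $(\mathbf e_c,w_c)$. This gives the spanning condition when $n\ge m$.

\emph{The data are admissible.} At $\bw=(w_1,\dots,w_m)$, the $c$-th partial derivative of the total loss is $S_i\big(\sum_lb_l(b_lw_c-z_{c,l})+N\rho_c\big)=0$. Hence $\ys=\bw$ for every realization. All its residuals are at most $1$ in absolute value, and $\|\bw\|^2\le m\zeta^2\le R^2$.

\emph{The regret.} Let $t$ lie in the block indexed by $(c,l)$. Condition on the algorithm's randomness and on the labels $z_{c',l'}$ with $c'\ne c$, all of which are independent of the variables of coordinate $c$. Then $[\x_i(t)]_c$ is a function of $z_{c,1},\dots,z_{c,l-1}$. Given these labels and $w_c$, the mean of $z_{c,l}$ is $b_lw_c$. So each occurrence of the sample contributes
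\[
\tfrac12b_l^2\,\E\big([\x_i(t)]_c-w_c\big)^2\ge\tfrac12\gamma_l
\]
to the expected regret. On all other samples the loss of node $i$ is nonnegative, and the expected loss of $\bw$ totals $\frac12S_iN\sum_c\E\rho_c^2\le\frac12S_im$. Since $N+1\ge T/(2mD)$, we obtain
\[
\E[\reg(i,T)]\ge\frac{S_im}{2}\Big(\log\Big(1+\frac{\nu T}{64\pi^2mD}\Big)-3\Big).
\]
Finally $\log(64\pi^2)<7$, and the supremum over admissible data is at least this average. \eop

\section{Proof of Theorem \ref{th:det}}

Write $F_k(\y)=\frac12\|X\y-\mathbf z\|^2$, where $X$ and $\mathbf z$ stack the $nB$ samples of block $k$. Let $\bw$ be the unit vector along $X\ba_k-\mathbf z$, or $\bw=\mathbf 0$ if that vector vanishes. Then $\hat\h_k=X^\tp\bw$ and $\hat z_k=\mathbf z^\tp\bw$. The loss of the synthetic sample is therefore
\[
\hat F_k(\y)=\tfrac12\big(\bw^\tp(X\y-\mathbf z)\big)^2\le F_k(\y),
\]
with equality at $\y=\ba_k$. It follows that $\reg(i,T)\le\sum_k(\hat F_k(\ba_k)-\hat F_k(\ys))$. Moreover, $\|\hat\h_k\|^2\le nB\alpha$ and $(\hat\h_k^\tp\ys-\hat z_k)^2\le nB\ts^2$.

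The odd blocks form a run of DOLR-SA on a single node, with at most $K$ synthetic samples, and so do the even blocks. Apply Theorem~\ref{th:upper} to each run, with comparator $\ys$ and with $(\alpha,\lambda,\ts^2)$ multiplied by $nB$. Each run contributes at most
\[
\frac{nB}{2}\Big(\lambda\|\ys\|^2+8m\ts^2\log\Big(1+\frac{\alpha K}{\lambda m}\Big)\Big).
\]
Adding the two bounds proves the theorem. \eop

\section{Proof of Theorem \ref{th:vec}}

Fix $i$, and write $\hat S=\hat S_i\le nL$ and $\bd=\bd_i$. For every round $t$ of epoch $k$, including its summing phase, let $\bv_j(t)=\nabla\theta_{j,t}(\ba_k)$. Split $\g_k=\g_k^{\rm s}+\g_k^{\rm r}$ into the contributions of the summing and relay phases. Let $|\bv|_k^2=\bv^\tp A_k^{-1}\bv$, so that $|\bv|_k\le|\bv|_{k-1}$. Let $H_k$ be the sum of $\h_j(t)\h_j(t)^\tp$ over epoch $k$. By the choice of $\lambda$,
\begin{equation}\label{eq:small}
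\tr H_k\le\epsilon^3\lambda,\qquad H_k\preceq\epsilon^3\lambda I\preceq\epsilon^3A_l\quad\text{for all }k,l .
\end{equation}

\subsection{Key Lemmas}

\begin{lemma}\label{le:relay}
Relays with properties (i)--(iii) of Theorem~\ref{th:vec} exist.
\end{lemma}
\pf For (i), take a shortest-path tree directed toward $i$. In round $t$, node $l$ broadcasts $\bv_l(t)$ plus the messages its children sent in round $t-1$. By induction, this message is $\sum_j\bv_j(t-\dist(j,l))$, summed over the subtree of $l$. At the start of round $t$, node $i$ adds $\bv_i(t-1)$ to the last messages of its children and obtains $\sum_j\bv_j(t-\tau_{ji})$.

For (ii), take a shortest-path tree $\mathcal T$ rooted at a node $c$ that minimizes $S_c$, and write $k\sim l$ for adjacency in $\mathcal T$. Starting from zero, node $k$ broadcasts $M_k(t)$, where
\[
M_k(t)=\bv_k(t)+\sum_{l\sim k}M_{l\to k}(t-1),\qquad M_{k\to l}(t)=M_k(t)-M_{l\to k}(t-1).
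\]
Both ends of a tree edge can compute $M_{k\to l}$ and $M_{l\to k}$ from the broadcasts. By induction, $M_{l\to k}(t)=\sum_j\bv_j(t-\dist_{\mathcal T}(j,l))$, summed over the nodes on the side of $l$. Thus $\bv_i(t-1)+\sum_{l\sim i}M_{l\to i}(t-1)$ is the required sum, with $\hat\tau_{ji}=\max\{1,\dist_{\mathcal T}(j,i)\}\le2D$. Since
\[
\dist_{\mathcal T}(j,i)\le\dist(j,c)+\dist(c,i)\le2\dist(j,c)+\dist(j,i),
\]
we get $\hat S_i\le2S_c+S_i\le3S_i$.

For (iii), on a tree we have $\mathcal T=\mathrm G$. On a complete graph, each node broadcasts its input. \eop

\begin{lemma}\label{le:phase}
With sums taken over all nodes and over the relay phase of epoch $k$,
\[
\sum_{j,t}\Big(2\bv_j(t)^\tp\bd(t)+(\h_j(t)^\tp\bd(t))^2\Big)\le-\beta|\g_k^{\rm r}|_k^2+(\beta\hat S+2\epsilon^3nL)\sum_{j,t}|\bv_j(t)|_k^2 .
\]
\end{lemma}
\pf Let $W=\sum_{j,t}|\bv_j(t)|_k^2$. If $i$ is not served, the left-hand side is zero, and the claim follows from $|\g_k^{\rm r}|_k^2\le nLW$.

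Suppose that $i$ is served. Number the rounds of the phase $1,\dots,L-B$, and in this proof set $\bd(t)=\bv_j(t)=\mathbf 0$ for $t\le0$. Write $A=A_k$, $\tau_j=\hat\tau_{ji}$, $\eta=\beta\hat S$ and $\bw=-\beta A^{-1}\g_k^{\rm r}$. Let $\phi_j(t)=\|\bd(t)-\eta A^{-1}\bv_j(t)-\bw\|_A^2$. Then
\[
2\eta\,\bv_j(t)^\tp(\bd(t)-\bw)=\|\bd(t)-\bw\|_A^2-\phi_j(t)+\eta^2|\bv_j(t)|_k^2 ,
\]
and $n\|\bd(t)-\bw\|_A^2\le\sum_j\phi_j(t-\tau_j)$ by convexity. Lemma~\ref{le:tel} yields
\begin{equation}\label{eq:lin}
2\sum_{j,t}\bv_j(t)^\tp\bd(t)\le2\bw^\tp\g_k^{\rm r}+\frac{\hat S}{\eta}\|\bw\|_A^2+\eta W=-\beta|\g_k^{\rm r}|_k^2+\beta\hat SW .
\end{equation}

For the quadratic terms, consider a random walk from $0$ whose independent steps are distributed as $\tau_j$ with $j$ uniform. Let $U(l)$ be the probability that it visits $l$. Then $U(0)=1$ and $U(l)=\frac1n\sum_jU(l-\tau_j)$ for $l\ge1$, so the recursion for $\bd$ has the solution
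\[
\bd(t)=-\frac\eta n\sum_{s=1}^tU(t-s)\,A^{-1}\sum_j\bv_j(s-\tau_j).
\]
The sum $\sum_{l<L-B}U(l)$ is the expected number of steps needed to reach or pass $L-B$. The steps have mean $\hat S/n$ and are at most $B$, so Wald's identity gives $(\hat S/n)\sum_{l<L-B}U(l)\le L$. By Young's convolution inequality and the Cauchy--Schwarz inequality,
\[
\sum_t\|\bd(t)\|_A^2\le\beta^2L^2\sum_s\Big|\sum_j\bv_j(s-\tau_j)\Big|_k^2\le\beta^2L^2nW .
\]
Also $\sum_j(\h_j(t)^\tp\bd(t))^2\le(n\alpha/\lambda)\|\bd(t)\|_A^2$, with $n\alpha/\lambda=\epsilon^3/L$. As $\beta^2\le2$, the quadratic terms total at most $2\epsilon^3nLW$. Adding \eqref{eq:lin} proves the lemma. \eop

The next lemma compares the random matrices $A_k$ with a matrix that does not depend on $\omega$, namely
\[
\Sigma(t)=\lambda I+\sum_{s\le t}\sum_j\h_j(s)\h_j(s)^\tp .
\]

\begin{lemma}\label{le:sketch}
If round $t$ lies in epoch $k$, then $\E[A_{k-1}^{-1}\mid\omega]\preceq(1+\epsilon)^3\,\Sigma(t)^{-1}$.
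\end{lemma}
\pf All expectations are conditional on $\omega$. The vectors $\bu_l$ are independent, with $\E\bu_l\bu_l^\tp=H_l$. Expanding the fourth moments of the signs gives
\[
\E(\bu_l\bu_l^\tp)^2=(\tr H_l)H_l+2H_l^2-2\sum\|\h\|^2\h\h^\tp ,
\]
where the sum runs over the covariates of epoch $l$. By \eqref{eq:small}, $\E(\bu_l\bu_l^\tp-H_l)^2\preceq2\epsilon^3\lambda H_l$.

Let $A=A_{k-1}$, $\bar A=\E A=\lambda I+\beta^{-1}\sum_{l\le k-2}H_l$ and $\Delta=A-\bar A$. By independence, $\E\Delta^2\preceq2\epsilon^3\lambda\bar A$. Take expectations in the identity
\[
A^{-1}=\bar A^{-1}-\bar A^{-1}\Delta\bar A^{-1}+\bar A^{-1}\Delta A^{-1}\Delta\bar A^{-1},
\]
and use $A^{-1}\preceq\lambda^{-1}I$ in the last term. This gives $\E A^{-1}\preceq(1+2\epsilon^3)\bar A^{-1}$. By \eqref{eq:small} again,
\[
\Sigma(t)\preceq\beta\bar A+2\epsilon^3\lambda I\preceq(1+2\epsilon^3)\beta\bar A .
\]
The claim follows because $(1+2\epsilon^3)^2\le1+\epsilon$. \eop

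\subsection{Proof of the theorem}

In view of Lemma~\ref{le:relay}, only the regret bound remains to be proved. In the summing phase of epoch $k$, put $\bd(t)=\ba_{k-1}-\ba_k=A_{k-1}^{-1}\g_{k-1}$. Then $\x_i(t)=\ba_k+\bd(t)$ throughout the epoch. Since the losses are quadratic, twice the regret incurred in epoch $k$ equals
\begin{equation}\label{eq:dec}
2\g_k^\tp(\ba_k-\ys)-\|\ba_k-\ys\|_{H_k}^2+\sum_{j,t}\Big(2\bv_j(t)^\tp\bd(t)+(\h_j(t)^\tp\bd(t))^2\Big).
\end{equation}

\emph{The common iterates.} Let $Z_k=\|\ba_k-\ys\|_{A_k}^2$. The update of $\ba_k$ gives
\[
2\g_k^\tp(\ba_k-\ys)=Z_k-\|\ba_{k+1}-\ys\|_{A_k}^2+|\g_k|_k^2 .
\]
Neither $\ba_{k+1}$ nor $A_k$ depends on the signs of epoch $k$, so
\[
\E Z_{k+1}=\E\big[\|\ba_{k+1}-\ys\|_{A_k}^2+\beta^{-1}\|\ba_{k+1}-\ys\|_{H_k}^2\big].
\]
We will use several times that $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$. Together with \eqref{eq:small}, it gives
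\[
\beta^{-1}\|\ba_{k+1}-\ys\|_{H_k}^2\le\frac{1}{1+\epsilon}\|\ba_k-\ys\|_{H_k}^2+\epsilon^2|\g_k|_k^2 .
\]
Hence the first two terms of \eqref{eq:dec} have expectation at most
\begin{equation}\label{eq:anchor}
\E\Big[Z_k-Z_{k+1}+(1+\epsilon^2)|\g_k|_k^2-\frac\epsilon2\|\ba_k-\ys\|_{H_k}^2\Big].
\end{equation}

\emph{The two phases.} By \eqref{eq:small}, the summing phase contributes to the last term of \eqref{eq:dec} at most
\begin{equation}\label{eq:sum}
2(\g_k^{\rm s})^\tp A_{k-1}^{-1}\g_{k-1}+\epsilon^3|\g_{k-1}|_{k-1}^2\le\frac2\epsilon|\g_k^{\rm s}|_{k-1}^2+\Big(\frac\epsilon2+\epsilon^3\Big)|\g_{k-1}|_{k-1}^2 .
\end{equation}
Add \eqref{eq:anchor}, \eqref{eq:sum} and the bound of Lemma~\ref{le:phase} over $k=1,\dots,\lceil T/L\rceil+1$, which covers all rounds. The total coefficient of $|\g_k|_k^2$ is at most $1+\frac\epsilon2+\epsilon^2+\epsilon^3\le1+\epsilon$, and
\[
(1+\epsilon)|\g_k|_k^2\le\beta|\g_k^{\rm r}|_k^2+\frac2\epsilon|\g_k^{\rm s}|_{k-1}^2 .
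\]
The term $\beta|\g_k^{\rm r}|_k^2$ is cancelled by Lemma~\ref{le:phase}. What remains is $\frac4\epsilon|\g_k^{\rm s}|_{k-1}^2$, which we bound by the Cauchy--Schwarz inequality over the $nB=\epsilon^2nL$ samples of the summing phase. Define
\[
\kappa(t)=\beta\hat S+2\epsilon^3nL+4\epsilon nL\cdot\mathbf 1\{t\text{ lies in a summing phase}\}\le2nL .
\]
For $t$ in epoch $k$, let $d_j(t)=\h_j(t)^\tp(\ba_k-\ys)$. Since $Z_1=\lambda\|\ys\|^2$, we have shown that
\begin{equation}\label{eq:pre}
2\,\E[\reg(i,T)]\le\lambda\|\ys\|^2+\E\sum_{t=1}^T\sum_j\Big(\kappa(t)|\bv_j(t)|_{k-1}^2-\frac\epsilon2d_j(t)^2\Big),
\end{equation}
where $k$ denotes the epoch of $t$.

\emph{Absorbing the gradients.} By Assumption~\ref{as},
\[
|\bv_j(t)|_{k-1}^2\le(1+\epsilon)\ts^2|\h_j(t)|_{k-1}^2+\Big(1+\frac1\epsilon\Big)\frac\alpha\lambda\,d_j(t)^2 .
\]
Moreover, $\kappa(t)(1+1/\epsilon)\alpha/\lambda\le2\epsilon^2(1+\epsilon)\le\epsilon/2$. So the terms in $d_j(t)^2$ can be dropped from \eqref{eq:pre}.

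\emph{Averaging over the signs and the shift.} The weight $\kappa(t)$ depends only on $\omega$. Each round lies in a summing phase with probability $B/L=\epsilon^2$, so
\[
\E\kappa(t)=\beta\hat S+6\epsilon^3nL=\beta\hat S+24\epsilon nD .
\]
Conditioning on $\omega$ and applying Lemma~\ref{le:sketch}, we obtain
\[
2\,\E[\reg(i,T)]\le\lambda\|\ys\|^2+(1+\epsilon)^4(\beta\hat S+24\epsilon nD)\,\ts^2\sum_{t,j}\h_j(t)^\tp\Sigma(t)^{-1}\h_j(t).
\]
The last sum equals $\sum_t\tr\big(\Sigma(t)^{-1}(\Sigma(t)-\Sigma(t-1))\big)$. By concavity of $\log\det$, it is at most
\[
\log\det\frac{\Sigma(T)}\lambda\le m\log\Big(1+\frac{\alpha nT}{\lambda m}\Big)\le m\log\Big(1+\frac{T}{mD}\Big).
\]
For $\epsilon\le\frac1{10}$ we have $(1+\epsilon)^6\le1+8\epsilon$ and $24(1+\epsilon)^4\le36$. Substituting $\lambda=4nD\alpha/\epsilon^5$ completes the proof. \eop

\section{Proof of Theorem \ref{th:exact}}

All matrices equal $\alpha I$. Consider one step, and let $e=\h^\tp\x-z=\h^\tp(\x-\ys)$. Then
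\[
\alpha\|\x^+-\ys\|^2=\alpha\|\x-\ys\|^2-2e^2+e^2\|\h\|^2/\alpha\le\alpha\|\x-\ys\|^2-e^2 .
\]
This is the inequality of Lemma~\ref{le:pot}(ii) with $\ts=0$. Hence \eqref{eq:fin} holds with $\lambda=\alpha$, which is the upper bound.

For the lower bound, use a single block placed as in Appendix~\ref{ap:lower}, carrying the sample $(\sqrt\alpha\,\mathbf e_1,\xi\sqrt\alpha R)$ with $\xi$ a uniform sign. The vector $\ys=\xi R\,\mathbf e_1$ has zero loss. The predictions of node $i$ in the block are independent of $\xi$, so each of the $S_i$ occurrences costs at least $\frac12\alpha R^2$ in expectation. \eop

\begin{thebibliography}{99}

\bibitem{aw} K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. {\em Machine Learning}, 43(3), 2001.

\bibitem{clw} N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. {\em IEEE Transactions on Neural Networks}, 7(3), 1996.

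\bibitem{cfm} F.~R.~K. Chung, V.~Faber, and T.~A. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. {\em SIAM Journal on Discrete Mathematics}, 7(3), 1994.

\bibitem{dekel} O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, and L.~Xiao. Optimal distributed online prediction using mini-batches. {\em Journal of Machine Learning Research}, 13, 2012.

\bibitem{gaillard} P.~Gaillard, S.~Gerchinovitz, M.~Huard, and G.~Stoltz. Uniform regret bounds over $\R^d$ for the sequential linear regression problem with the square loss. In {\em ALT}, 2019.

\bibitem{gl} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, 1, 1995.

\bibitem{hak} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. {\em Machine Learning}, 69, 2007.

\bibitem{hzc} D.~van der Hoeven, N.~Zhivotovskiy, and N.~Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656, 2022.

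\bibitem{ju} S.~J. Julier and J.~K. Uhlmann. A non-divergent estimation algorithm in the presence of unknown correlations. In {\em American Control Conference}, 1997.

\bibitem{mim} K.~Mishchenko, F.~Iutzeler, and J.~Malick. A distributed flexible delay-tolerant proximal gradient algorithm. arXiv:1806.09429, 2018.

\bibitem{ox} A.~Orvieto and L.~Xiao. An adaptive stochastic gradient method with non-negative Gauss--Newton stepsizes. arXiv preprint, 2024.

\bibitem{qez} H.~Qiu, E.~Esposito, and M.~Zhang. Exploiting curvature in online convex optimization with delayed feedback. In {\em ICML}, 2025. arXiv:2506.07595.

\bibitem{qzw} H.~Qiu, M.~Zhang, and Y.~Wan. Decentralized online exp-concave optimization. arXiv:2610.25017, 2026.

\bibitem{vovk} V.~Vovk. Competitive on-line statistics. {\em International Statistical Review}, 69(2), 2001.

\bibitem{wan} Y.~Wan, T.~Wei, B.~Xue, M.~Song, and L.~Zhang. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173, 2024.

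\bibitem{wo} M.~J. Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. {\em IEEE Transactions on Information Theory}, 48(7), 2002.

\bibitem{wong} R.~T. Wong. Worst-case analysis of network design problem heuristics. {\em SIAM Journal on Algebraic and Discrete Methods}, 1(1), 1980.

\bibitem{xzg} S.~Xie, Y.~Zhang, and L.~Guo. Convergence of a distributed least squares. arXiv:1912.11686, 2019.

\bibitem{yps} D.~Yuan, A.~Proutiere, and G.~Shi. Distributed online linear regression. arXiv preprint, February 2019.

\end{thebibliography}
\end{document}
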